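# The Relaxed Greedy Algorithm with K Bounded Classes in Arbitrary Order Has a Worst-Case Exponent per Sweep of Order 1/K

Claude

*Autonomous unpublished manuscript*

> Jones's $O(1/\sqrt n)$ bound for the relaxed greedy algorithm requires a bounded set, whose closed convex hull contains the target, to be available at every stage. We divide this set into $K$ classes, offer one class per stage in an arbitrary order, and count sweeps through all the classes. The error after $N$ sweeps is always $O(N^{-1/(4K+6)})$. For each large $K$ and all sufficiently large $N$, there is a finite-dimensional example of radius 1 whose error is still at least $N^{-C/K}$, where $C$ is an absolute constant. Thus the best uniform exponent is of order $1/K$. The examples can be realized by ridge functions or neurons under a Gaussian design.

*Key words and phrases.* Projection pursuit, relaxed greedy algorithm, Frank–Wolfe method, lower bound.

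**1. Introduction.** The relaxed algorithm of Jones [9] approximates an element $\bar f$ of a real Hilbert space by

$$f_n=(1-\alpha_n)f_{n-1}+\alpha_n\phi_n,\tag{1}$$

where $\alpha_n\in[0,1]$ and $\phi_n\in\mathscr P_n$ minimize $e_n=\|f_n-\bar f\|$. The set $\mathscr P_n$ of *projectors* may change with $n$. The rate $e_n=O(1/\sqrt n)$, however, is proved only when every $\mathscr P_n$ contains a fixed bounded set $\mathscr G$ with $\bar f$ in its closed convex hull. We ask how much of this rate survives when $\mathscr G$ is offered one part at a time.

EXAMPLE. Let $\bar f$ be a regression function and let $\mathscr G$ be a bounded family of ridge functions or neurons. To shorten the search, one divides $\mathscr G$ into $K$ classes, say by direction or by the variables used, and searches one class at each stage. A *sweep* is complete when every class has been searched. As in [9], we treat the nonsampling problem, with $\bar f$ known.

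The error never increases, and each sweep inspects all of $\mathscr G$. One might therefore expect an error of $O(1/\sqrt N)$ after $N$ sweeps, with $K$ entering only the constant. We show that $K$ enters the exponent. Let $\gamma_K$ be the supremum of the exponents $\gamma$ for which a bound $O(N^{-\gamma})$ holds uniformly over all orders and all problems of radius 1. Then, for all large $K$,

$$\frac1{4K+6}\le\gamma_K\le\frac CK .$$

The loss occurs because the iterate can travel a long way with almost no decrease in error, so that each class is offered only when it is nearly useless.

For a fixed set of projectors, the exponent $1/2$ is classical and cannot be improved in general [2, 5, 9]. The smaller exponent $0.182\ldots$ in [11] concerns the unrelaxed algorithm. For the closely related Frank–Wolfe method [6], searching a random subset at each stage preserves the exponent in expectation [10]. We know of no earlier estimate of $\gamma_K$ for general $K$ other than $\gamma_K\le1/2$.

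The closest work on arbitrary orders concerns products of orthogonal projections onto finitely many subspaces. These converge weakly [1], and in norm when the sweeps have bounded length [16]. Paszkiewicz [15], building on Hundal [7], showed that norm convergence can fail; see also [12, 13] and, for greedy steps with several dictionaries, [3]. The idea of moving a vector with little loss of norm comes from these examples. They use unbounded sets, for which the length of the path does not matter. With bounded projectors we must keep the length per sweep below a small power of $N$, and this is the main part of our construction.

Our upper bound combines induction on the number of classes, as in [1], with the selection of a period of small progress, as in [8] and [16]. The lower bound uses de Bruijn sequences [4] and, in the spirit of Nash [14], corrects a curve by successively faster oscillations.

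**2. Preliminaries.** Each $\mathscr P_n$ is one of the classes $\mathscr G_1,\dots,\mathscr G_K$, whose union is $\mathscr G$. We assume that the minima in (1) are attained and that

$$\bar f\in\overline{\operatorname{conv}}\,\mathscr G,\qquad e_0\le M,\qquad \|\phi-\bar f\|\le M\quad(\phi\in\mathscr G).\tag{2}$$

We call $M$ the radius. The classes need not be convex or symmetric.

DEFINITION. Cut the stages, from the left, into shortest consecutive blocks in which all $K$ classes are offered. These blocks are the *sweeps*. The error at the end of the $N$th sweep is denoted by $\hat e_N$.

For the estimates in this section and the next, scale so that $M=1$. Put $x_n=f_n-\bar f$ and translate the projectors by $-\bar f$, so that the target is $0$. Let $\Delta_n=e_{n-1}^2-e_n^2$. Then

$$\|x_n-x_{n-1}\|^2\le\Delta_n\le4\alpha_n^2.\tag{3}$$

Indeed, optimality gives $(x_n-x_{n-1},x_n)\le0$, with equality if $\alpha_n<1$, while $\Delta_n\le1$ in any case.

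If $\phi\in\mathscr P_n$ and $g=(x_{n-1},x_{n-1}-\phi)>0$, the trial value $\alpha=g/4$ shows that $\Delta_n\ge g^2/4$. Hence

$$(x_{n-1},x_{n-1}-\phi)\le2\sqrt{\Delta_n}\qquad(\phi\in\mathscr P_n).\tag{4}$$

A block $W$ of consecutive stages has *gain* $D=\sum_W\Delta_n$ and *weight* $a=\sum_W\alpha_n$. By (3), $D\le4a^2$. Its *size* is

$$\rho(W)=\sqrt D+\operatorname{diam}\{x_{n-1},x_n:n\in W\}.$$

Size is subadditive over adjacent blocks. The function $x\mapsto(x,x-\phi)$ is 3-Lipschitz on the unit ball. So if $W$ ends at stage $s$, then (4) gives

$$(x_s,x_s-\phi)\le3\rho(W)\tag{5}$$

for every $\phi$ in the closed convex hull of the classes offered in $W$. Finally, since the error does not increase,

$$\|x_t-x_s\|^2\le2(x_s,x_s-x_t)\qquad(t\ge s).\tag{6}$$

**3. Convergence results.**

THEOREM 1. *Under* (2), *for every order of the classes,*
$$\hat e_N\le C_K\,M\,N^{-1/(4K+6)},$$
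*where $C_K$ depends only on $K$.*

THEOREM 2. *There are absolute constants $C$ and $K_0$ with the following property. For each $K\ge K_0$ and all sufficiently large $N$, there are $K$ finite classes in a Euclidean space, a target satisfying* (2) *with $f_0=0$ and $M>0$, and an order with at least $N$ sweeps, for which the iterates* (1) *are unique and*
$$\hat e_N\ge M\,N^{-C/K}.$$
*The target is the midpoint of two projectors.*

Theorem 1 implies norm convergence whenever every class recurs infinitely often. The example in Theorem 2 depends on $N$, just as the sharpness example in [9] depends on the number of stages. Its sweeps are necessarily long on average: a sweep of $T$ stages has size at most $2\sqrt{TD}$, so (5) gives $\hat e_N=O(M\sqrt{T/N})$ when at least half of the sweeps have length at most $T$. We prove Theorem 1 here and Theorem 2 in Sections 4 and 5.

PROOF OF THEOREM 1. Constants in this proof may depend on $K$. We first show by induction that a block $W$ offering at most $k$ classes satisfies

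$$\rho(W)\le C D^{b}a^{1-2b},\qquad b=\frac1{k+2}.\tag{7}$$

For $k=0$ the block is empty. By (3), a single stage satisfies (7) with any $b\in(0,\frac12]$.

Let $k\ge1$ and $D>0$. Cut $W$ into shortest pieces offering all the classes that occur in $W$, with a possibly incomplete last piece. Each piece, without its last stage, offers at most $k-1$ classes. So each piece satisfies (7) with $\beta=1/(k+1)$ in place of $b$.

Put $X=D^ba^{1-2b}$ and $j=\lceil(4a^2/D)^b\rceil$. Then $a/j\le X$ and $\sqrt D\le2X$. By Hölder's inequality and the identity $\beta(1-b)=b$, the sizes of the first $j$ pieces sum to at most
$$Cj^\beta D^\beta a^{1-2\beta}\le CX.$$
If there are no further pieces, (7) follows. Otherwise, one of the first $j$ pieces is complete and has size at most $CX/j$. Let it end at stage $s$. Every later iterate in $W$ has the form $x_t=(1-\lambda)x_s+\lambda\phi$, where $\lambda\le a$ and $\phi$ is in the convex hull of the classes in $W$. By (5) and (6),
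$$\|x_t-x_s\|^2\le CaX/j\le CX^2 .$$
This proves (7).

Next we remove the dependence on the weight. Consider a sweep with gain $D$. Cut it into blocks of weight in $[1,2)$, with a possibly lighter last block. By (7), each block has size at most $\varepsilon=CD^{1/(K+2)}$.

Suppose two blocks offer the same set of classes and end at stages $s<t$, and the later block has weight at least 1. If $x$ is the starting point of the later block, then $x_t=(1-\lambda)x+\lambda\phi$ with $\lambda\ge1-e^{-1}>\frac12$. The affine function $u(\cdot)=(x_s,x_s-\cdot)$ is 1-Lipschitz, and $u(\phi)\le3\varepsilon$ by (5). Therefore
$$u(x_t)\le(1-\lambda)\bigl(u(x_t)+\varepsilon\bigr)+3\lambda\varepsilon .$$
Thus $u(x_t)\le4\varepsilon$, and (6) gives $\|x_t-x_s\|\le\sqrt{8\varepsilon}$.

To reach a given block from the start of the sweep, cross the first block, jump to the end of the last block before the given one that has the same set of classes, and repeat. At most $2^K$ jumps are needed. Hence the sweep has size at most $CD^{1/(2K+4)}$. Applying (5) with $\phi=0$, we find that $E_N=\hat e_N^2$ satisfies
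$$E_{N-1}-E_N\ge cE_N^{2K+4}.$$
It follows that $E_N$ lies in $(2^{-j-1},2^{-j}]$ for at most $C2^{j(2K+3)}$ values of $N$. Summing over $j$ gives $E_N\le CN^{-1/(2K+3)}$. □

**4. Colored curves.** From now on $c$ and $C$ denote absolute positive constants, and logarithms are to base 2. A *curve* is a continuous, piecewise $C^1$ map $z$ into a Euclidean space, and $z'$ is its right derivative. Put
$$[z](t,s)=\bigl(z'(t),\,z(s)-z(t)\bigr).$$
This bracket is additive over orthogonal sums of curves. As a function of $s$, it vanishes at $t$ and has Lipschitz constant at most $\sup\|z'\|^2$. In Section 5, a positive bracket will mean that the projector used at time $t$ is useless at time $s$.

All subdivisions are into intervals open on the right. We write $\langle u\rangle$ for the distance from $u$ to $\mathbb Z$.

DEFINITION. Let $n=2^m$, $\kappa\le n$ and $A\ge1$. A *clock* with $n$ cells, $\kappa$ colors and speed $A$ is a curve $z$ of period 1 with $\|z'\|\le A$, together with a coloring, also of period 1, of the cells $[k/n,(k+1)/n)$, such that

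$$[z](t,s)\ge\langle s-t\rangle-A^2/n\quad\text{whenever $t$ and $s$ have the same color.}\tag{8}$$

Its *exponent* is $\theta=(\log A^2)/m$.

The zero curve, with a different color for each cell, is a clock of exponent 0. We need clocks of small exponent whose number of colors does not grow with $n$.

PROPOSITION. *For each integer $r\ge40$ and all sufficiently large $\nu$, there is a clock with at most $Cr$ colors, $n\ge\nu^2$ cells and $A^2\le\nu^{144/r}$.*

The proof rests on two lemmas. The first distinguishes any number of cells using only 16 labels, which we call *marks* to keep them apart from colors.

LEMMA 1. *Let $n=2^m\ge4$. There are a curve $y$ and an assignment of 16 marks to the intervals $[k,k+1)$, both of period $n$, such that $\|y\|^2=2m$, $\|y'\|^2\le3m$ and the following holds. If intervals $k$ and $l$ have the same mark, then $k\equiv l\pmod4$. If in addition $k\not\equiv l\pmod n$, then*
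$$[y](k+\tau,l+\tau)=1\qquad(0\le\tau<1).$$

PROOF. Take a binary sequence $(w_k)$ of period $n$ in which each word of length $m$ occurs exactly once per period [4]. Give interval $k$ the mark $(k\bmod4,w_k,w_{k-1})$. With orthonormal vectors $E(\cdot)$ indexed by a residue and a word, set
$$X_k=\sum_{j=1}^mE(k\bmod4;\,w_k,\dots,w_{k-j+1}),$$
$$y(k+\tau)=\tau X_k+\sqrt{1+2\tau-2\tau^2}\,X_{k-1}+(1-\tau)X_{k-2}.$$
This curve is continuous. The three vectors are orthogonal and have squared norm $m$, which gives the norm estimates and $(y',y)=0$.

Suppose $k\not\equiv l\pmod n$ have the same mark. Then $g=(X_k,X_l)$ is the length of the longest common word ending at $k$ and $l$, and $2\le g<m$. Hence $(X_{k-i},X_{l-i})=g-i$ for $i=1,2$. The bracket equals
$$\tau g+(1-2\tau)(g-1)-(1-\tau)(g-2)=1.\qquad\square$$

The second lemma reduces the number of colors at a small cost in the exponent.

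LEMMA 2. *Suppose there is a clock with $2^m$ cells, $\kappa$ colors and exponent $\theta\le\frac14$. Let $r\ge2$ be an integer with $r+\log m\le cm$. Then there is a clock with $2^{m'}$ cells, $\kappa'$ colors and exponent $\theta'$, where*
$$\kappa'\le C(r+\sqrt\kappa),\qquad r(m-2)\le m'\le(r+1)m,\qquad \theta'\le\theta+\frac5r+C\,\frac{r+\log m}m .$$

We shall run $r$ copies of the old clock at decreasing periods, each repairing the defect of the preceding one. Recording all $r$ old colors would be too expensive. Instead, each copy bans a few new colors, and a final fast oscillation through the colors that are not banned repairs the remaining defects.

PROOF. Let $z$ be the given clock, with speed $A$ and $n=2^m$ cells. We work on the circle $\mathbb R/\mathbb Z$. Write $O^*(X)$ for a quantity bounded by $(2^rm)^CX$. Put
$$q=n/4,\qquad p_i=q^{-i},\qquad h_i=p_i/n,$$
so that $p_{i+1}=4h_i$. For a pair of times $(t,s)$ and $i\ge0$, let $D_i=\operatorname{dist}(s-t,p_i\mathbb Z)$.

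*Step 1. Levels and gates.* For $0\le i<r$, divide the circle into *level-$i$ cells* of length $h_i$. Each has an *old color*, taken from the given clock at time $t/p_i$. Each also has a mark, taken from Lemma 1 with period $1/h_i$ at time $t/h_i$. Let $y_i$ be the corresponding curve from that lemma.

Divide every cell into quarters. Gate $i$ is *open* at $t$ if $t$ lies in the second quarter of its level-$i$ cell and in the last quarter of its cells at levels $i+2,i+4,\dots$ below $r$. The gate is open on the same fraction $\mu_i\ge4^{-r}$ of each level-$i$ cell.

Define $g_i$ by $g_i(0)=0$, with $g_i'=1/\mu_i$ where the gate is open and $g_i'=0$ elsewhere. It fixes the endpoints of the level-$i$ cells, so $|g_i(t)-t|\le h_i$.

*Step 2. New colors and bans.* Take two disjoint pools, each of $12r+6\lceil\sqrt\kappa\rceil$ new colors, one for even and one for odd levels. We attach two pool colors to each cell, treating the levels in increasing order.

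At level $i$, divide the circle into *windows* of length $\min(1,p_{i-1})$. Give each window in turn a palette of $2\lceil\sqrt\kappa\rceil$ colors from its pool. Choose it to avoid the palettes of the adjacent windows, and the colors attached to cells of levels $i-2,i-4,\dots$ that meet this window or an adjacent one. Three consecutive windows meet at most 12 cells of each such level, so the pool is large enough. Within the window, encode the old colors by distinct two-element subsets of the palette, and attach these subsets to the corresponding cells.

Each level also receives 17 private new colors. Define functions $\chi_{i,a}\ge0$, indexed by levels $i$ and new colors $a$, as follows.

- For each mark there is a private color $a$, for which $\chi_{i,a}$ is the minimum of $h_i$ and the distance to the level-$i$ cells with that mark.
- For the remaining private color $a$, $\chi_{i,a}$ is the distance to the union of the second quarters of level-$i$ cells.
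- On a level-$i$ cell to which the pool color $a$ is attached, $\chi_{i,a}$ is the distance to the complement of the first three quarters of that cell.

In all other cases $\chi_{i,a}=0$. The curve $\chi_i=(\chi_{i,a})_a$ satisfies $\|\chi_i\|\le Ch_i$ and $\|\chi_i'\|\le C$. Add unused colors to make their total number $P$ a power of 2. Then $P\le C(r+\sqrt\kappa)$.

Call the quarters of level-$(r-1)$ cells *slots*. They have length $\sigma=p_r/16$. A color $a$ is *free* at $t$ if every $\chi_{i,a}$ vanishes on the slot containing $t$.

Call level $i$ *good* for $(t,s)$ if both of the following hold, and *bad* otherwise.

(i) The point $s$ is within $h_i$ of a level-$i$ cell with the same mark as $t$.

(ii) Gate $i$ is closed at $t$, or $s$ and $t$ have the same old color at level $i$.

We claim that

$$\text{if level $i$ is bad and } D_0\le p_{i-1},\text{ then }\chi_{i,a}(s)\ge h_i/8\text{ for some $a$ free at $t$.}\tag{9}$$

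If (i) fails, take the private color belonging to the mark of $t$. Suppose (ii) fails. Then the gate is open at $t$, so the seventeenth private color is free there. It serves unless $s$ is within $h_i/8$ of a second quarter. In that case both pool colors attached to the cell of $s$ satisfy $\chi_{i,a}(s)\ge h_i/8$.

Now $s$ and $t$ lie in the same or adjacent windows and have different old colors. So one of these two pool colors is not attached to the level-$i$ cell of $t$. By the choice of palettes, it is not attached to any coarser cell containing $t$. At the finer levels of the same parity, $t$ is in a last quarter, where the functions for all pool colors vanish. Levels of the other parity use the other pool. This color is therefore free at $t$, which proves (9).

*Step 3. The curve at one level.* Put
$$v(t)=\bigoplus_{k=0}^{m-1}2^{-k}(\cos2\pi2^kt,\ \sin2\pi2^kt),\qquad \psi(t)=-\bigoplus_{k=0}^{m-1}(\cos2\pi2^kt,\ \sin2\pi2^kt).$$
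Then $\|v'\|^2=4\pi^2m$ and $\|\psi\|^2=m$. Moreover,
$$\bigl(\psi(t),v(s)-v(t)\bigr)=\sum_k2^{-k}\bigl(1-\cos2\pi2^k(s-t)\bigr)\ge2\langle s-t\rangle-2/n.$$
For $\langle s-t\rangle\ge1/n$, this follows by keeping one term with $2^k\langle s-t\rangle\in[\frac14,\frac12]$.

Let $v_i(t)=p_iv(t/p_i)$ and $\psi_i(t)=\psi(t_0/p_i)$, where $t_0$ is the left endpoint of the level-$i$ cell of $t$. For all $s$ and $t$ we obtain

$$\bigl(\psi_i(t),v_i(s)-v_i(t)\bigr)\ge2D_i-Cmh_i,\qquad \|v_i(s)-v_i(t)\|\le2\pi\sqrt m\,D_i.\tag{10}$$

Define
$$u_i(t)=\Bigl(v_i(t)+21m\,(t-g_i(t))\,\psi_i(t)\Bigr)\ \oplus\ \lambda_1p_i\,z\bigl(g_i(t)/p_i\bigr)\ \oplus\ \chi_i(t)\ \oplus\ \lambda_2Ah_i\,y_i(t/h_i),$$
where $\lambda_1,\lambda_2=O^*(1)$ will be chosen in that order. The first summand is continuous because $t-g_i(t)$ vanishes at cell endpoints. The curve $u_i$ has speed $O^*(A)$ and diameter $O^*(Ap_i)$.

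Suppose level $i$ is good. If the gate is closed at $t$, the second summand has bracket 0, and by (10) the first has bracket at least
$$(42-4\pi^2)mD_i-O^*(h_i)\ge2D_i-O^*(h_i).$$
If the gate is open, the first summand has bracket at least $-O^*(D_i+h_i)$. In this case $g_i(t)$ is in the cell of $t$, and $g_i(s)$ is in the closure of the cell of $s$. By (8), the second summand has bracket at least
$$\lambda_1^2\mu_i^{-1}\bigl(D_i-2h_i-A^2h_i\bigr).$$
In either case $[\chi_i]\ge-Ch_i$. We can therefore choose $\lambda_1$, and then $\lambda_2$, so that the first three summands have total bracket at least $2D_i-\lambda_2^2A^2h_i$.

Let $s'$ be the point of the cell in (i) for which $s'-t\in h_i\mathbb Z$. By Lemma 1, $s'-t\in p_{i+1}\mathbb Z$. Since $|s-s'|\le2h_i$, we have $|s-s'|=D_{i+1}$.

If $s'\ne t$ on the circle, the fourth summand has bracket exactly $\lambda_2^2A^2h_i$ at $(t,s')$. Its bracket at $(t,s)$ differs from this by $O^*(A^2D_{i+1})$. If $s'=t$, then $D_i=D_{i+1}$, and the Lipschitz bound applies directly to $[u_i]$.

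Consequently, for some $\Lambda=O^*(A^2)$ with $\Lambda\ge2+\max_i\sup\|u_i'\|^2$,

$$[u_i](t,s)\ge\begin{cases}2D_i-\Lambda D_{i+1}&\text{if level $i$ is good,}\\ 2D_i-\Lambda p_i&\text{always.}\end{cases}\tag{11}$$

The second line uses only the speed and diameter of $u_i$. Since $\theta\le\frac14$, a sufficiently small $c$ in the hypothesis ensures that $q\ge4\Lambda^3$.

*Step 4. Summing the levels.* Let $Z=\bigoplus_{i<r}\Lambda^{i/2}u_i$. If $i$ is the first bad level for $(t,s)$, then (11) gives

$$[Z](t,s)\ge D_0-\Lambda^rp_r+\sum_{j<r}\Lambda^jD_j-2\Lambda^{i+1}p_i.\tag{12}$$

If no level is bad, the last term is absent.

Suppose $D_0>p_{i-1}$. Let $j\ge0$ be the largest index with $D_0\le p_j/2$. Then $j\le i-2$ and $D_j=D_0>p_{j+1}/2$, so
$$\Lambda^jD_j\ge\frac{(\Lambda/q)^{i-2}}{2q}\ge2\Lambda^{i+1}p_i.$$
Thus the sum in (12) absorbs the last term.

If instead $D_0\le p_{i-1}$, we use (9). Let $E_a$ be the sum, over the levels $j$, of the unit vectors of the coordinates $\chi_{j,a}$. Then
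$$(E_a,Z(s))=\sum_j\Lambda^{j/2}\chi_{j,a}(s)\ge0,$$
with equality if $a$ is free at $s$. Let $F(t)$ be the sum of the $E_a$ over the colors free at $t$, and put $b=16n\Lambda^{(r+1)/2}$. By (9), $b\,(F(t),Z(s))\ge2\Lambda^{i+1}p_i$.

Combining the cases, we have for all $t$ and $s$

$$[Z](t,s)+b\,(F(t),Z(s))\ge D_0-\Lambda^rp_r.\tag{13}$$

*Step 5. The new clock.* Divide each slot into $P$ equal cells, indexed by the new colors $a$. Define their coloring and a curve $w$ as follows. If $a$ is free on the slot, its cell receives color $a$, and $w'=b(F-PE_a)$ there. Otherwise its cell receives an additional color $0$, and $w'=bF$ there. The integral of $w'$ over a slot is zero, so we may take $w=0$ at all slot endpoints.

If $t$ and $s$ receive the same color, then
$$(w'(t),Z(s)-Z(t))=b\,(F(t),Z(s)).$$
Both $\|w'\|$ and $\|Z'+w'\|$ are at most $B=3bP\sqrt r$, and $\|w\|\le B\sigma$. By (13),
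$$[Z+w](t,s)\ge D_0-\Lambda^rp_r-2B^2\sigma\ge\langle s-t\rangle-3B^2\sigma .$$
Hence $Z+w$ is a clock with $P+1$ colors, $P/\sigma=16Pq^r$ cells and squared speed $3PB^2$.

Since $P\le C(r+\sqrt n)$ and $c$ is small, we have $16P\le n$ and $3PB^2\le n^4\Lambda^{r+1}$. This gives the bounds on $m'$, and
$$\theta'\le\frac{4m+(r+1)\bigl(\theta m+C(r+\log m)\bigr)}{r(m-2)}\le\theta+\frac5r+C\,\frac{r+\log m}m.\qquad\square$$

PROOF OF PROPOSITION. Put $r_j=r(j+1)^2$. Choose a large $J$ and an integer $m_J\in[(3/2)^J,2^J]$. Start from the zero clock with $2^{m_J}$ cells and apply Lemma 2 with $r_{J-1},\dots,r_0$ in turn. Denote the resulting parameters by $\kappa_j,m_j,\theta_j$.

The last terms in the bounds for the exponents sum to at most $CJ(rJ^2+J)(2/3)^J$, which tends to 0. Also $\sum_j5/r_j<8.3/r$. So for large $J$ we have $\theta_j\le9/r\le\frac14$ throughout, and every application of the lemma is valid.

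Downward induction in $\kappa_j\le C(r_j+\sqrt{\kappa_{j+1}})$ gives $\kappa_j\le C'r_j2^{2^j}$ with an absolute constant $C'$. In particular $\kappa_0\le2C'r$.

For large $J$, the number $m_0$ is within a factor 2 of $m_J\prod_{j<J}r_j$. The ranges of this product for consecutive large $J$ overlap. So for all large $\nu$ it can be placed in $[4\log\nu,8\log\nu]$. Then $\nu^2\le2^{m_0}\le\nu^{16}$, and $A^2\le\nu^{144/r}$. □

**5. The slow example.** We now turn a clock into an exact run of (1). The target will be $0$, the midpoint of two projectors $\pm\omega$. The iterate will oscillate so that $\omega$ and $-\omega$ are each offered only when they give no improvement.

PROOF OF THEOREM 2. Let $r\ge200$, and let $\nu=2^\mu$ be the least power of 2 that is at least $2^{25}N$. Take a clock $z$ from the proposition, translated so that $z(0)=0$. Take $y$ from Lemma 1 with period $\nu$. For $0\le t\le\nu$ put
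$$p(t)=\cos2\pi t\ \oplus\ y(t)\ \oplus\ \lambda z(t/4),\qquad\lambda^2=16(3\mu+41).$$
Both $\|p\|$ and $\|p'\|$ are at most $B=\lambda A$.

Let $\tau=4/n$, $t_k=k\tau$ and $T=\nu/\tau$. The *type* of step $k$, for $1\le k\le T$, is the pair consisting of the mark of $t$ and the color of $t/4$ for $t\in[t_{k-1},t_k)$. There are at most $Cr$ types.

Suppose $t$ and $s$ lie in steps of the same type, and let $D=\operatorname{dist}(s-t,4\mathbb Z)$. The cosine has bracket at least $-40D$. The last summand has bracket at least $(3\mu+41)D-B^2\tau/16$. By Lemma 1, $[y]\ge1-3\mu D$ if $s$ and $t$ lie in different unit intervals. Otherwise $[y]\ge-3\mu D$ and $D=|s-t|$. Hence
$$[p](t,s)\ge\min(|s-t|,1)-B^2\tau/16.$$
Write $\delta_{jk}=\min(|t_j-t_k|,1)$. Integrating over step $k$, we find that whenever steps $k$ and $l$ have the same type,

$$\bigl(p(t_k)-p(t_{k-1}),\ p(t_{l-1})-p(t_k)\bigr)\ge\tau\delta_{l-1,k}-3B^2\tau^2.\tag{14}$$

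*The iterates.* Let $\eta=4B\tau$ and $R=40B^2$. With new orthonormal vectors $\epsilon_0,\dots,\epsilon_T$, put $q_k=p(t_k)\oplus\eta\epsilon_k$. Then $\|q_k\|\le2B$ and $\|q_k-q_{k-1}\|^2\le33B^2\tau^2$. Define one more coordinate backwards by
$$\xi_T=R,\qquad \xi_{k-1}=\xi_k+(q_k-q_{k-1},q_k)/\xi_k,$$
and set $x_k=q_k\oplus\xi_k$ and $d_k=x_k-x_{k-1}$. By construction,

$$(d_k,x_k)=0,\qquad\|x_{k-1}\|^2=\|x_k\|^2+\|d_k\|^2.\tag{15}$$

If $\xi_k\ge R/2$, then $|\xi_{k-1}-\xi_k|\le0.6\tau$, while (15) gives $\xi_{k-1}^2\ge R^2-4B^2$. By induction $\xi_k\ge R/2$ for all $k$, and
$$2\eta^2\le\|d_k\|^2\le36B^2\tau^2 .$$
Since $n\ge\nu^2$ and $B^2\le C\mu\,\nu^{144/r}$, we have $\sum_k\|d_k\|^2\le144B^2/\nu\le1$ for large $N$. Hence $|\xi_j-\xi_k|\le(4B^2+1)/R\le\frac18$ for all $j$ and $k$. Together with the bounds for single steps, this yields

$$R\le\|x_k\|\le2R,\qquad|\xi_j-\xi_k|\le0.6\,\delta_{jk},\qquad\|x_j-x_k\|\le6B\,\delta_{jk}.\tag{16}$$

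*The projectors.* Put
$$\phi_k=x_k+Ld_k,\qquad L=24BR/\tau.$$
Form one class from the $\phi_k$ of each type that occurs. At step $l$, offer the class containing $\phi_l$.

Suppose the current iterate is $x=x_{l-1}$. By (15), the line search toward $\phi_l$ ends at $x_l$ and gains $\|d_l\|^2\ge2\eta^2$ in squared error. The projector $\phi_{l-1}$, if it is in this class, gains nothing.

Consider any other $\phi_k$ in the class. The $\epsilon$-coordinates contribute $-\eta^2$ to $(d_k,x-x_k)$, and the $\xi$-coordinate contributes at least $-\frac12\tau\delta_{l-1,k}$. By (14) and (15),
$$(d_k,x)=(d_k,x-x_k)\ge\tfrac12\tau\delta_{l-1,k}-\tfrac54\eta^2 .$$
By (16), $(x_k-x,x)\ge-12BR\,\delta_{l-1,k}$. The choice of $L$ now gives

$$(x,x-\phi_k)\le\tfrac54L\eta^2 .\tag{17}$$

The coordinates $\epsilon_k$ and $\epsilon_{k-1}$ show that $\|x-\phi_k\|^2\ge2L^2\eta^2$. So $\phi_k$ gains at most $\frac{25}{32}\eta^2$. The algorithm must therefore choose $\phi_l$ and move to $x_l$.

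Let $\omega$ be $4R^2$ times the unit vector of the cosine coordinate. Add the classes $\{\omega\}$ and $\{-\omega\}$. Insert a stage offering $\omega$ at each integer time $t_k$, and one offering $-\omega$ at each half-integer time. At these times $(\pm\omega,x_k)=4R^2\ge\|x_k\|^2$, so the iterate does not move. All projectors, and $x_0$, have norm at most $M=4R^2$. Thus (2) holds with target $0$.

*Counting the sweeps.* Consider the word of length 20 formed by four copies of $00110$. It contains each of $00,01,10,11$ at each position modulo 4, so the 20 unit intervals under any occurrence of it carry all 16 marks. A mark determines the position of its interval modulo 4, and hence all the types that appear in that interval. Every class is therefore offered during each occurrence of the word.

The word occurs $\nu/2^{20}\ge32N$ times per period of the de Bruijn sequence. At least $(32N-19)/20\ge N$ of these occurrences are disjoint and lie in $[0,\nu]$. So the run contains at least $N$ sweeps, and by (16),
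$$\frac{\hat e_N}M\ge\frac1{4R}=\frac1{160B^2}\ge N^{-150/r}$$
for large $N$.

We have used at most $C_1r$ classes, with $C_1$ absolute. Given $K\ge200C_1$, take $r=\lfloor K/C_1\rfloor$. Supply any missing classes as copies of $\{\omega\}$, offered immediately after it. Finally, translate by $-x_0$ so that $f_0=0$. □

**6. Applications to regression and neural networks.** Theorem 1 applies under any design distribution to $K$ norm-bounded classes of ridge functions or neurons, provided (2) holds and the minima exist. It does not cover classes closed under arbitrary scalar multiplication, since these are unbounded.

For the lower bound, let the design be standard Gaussian in $\mathbb R^d$. The map sending $a$ to the linear ridge function $a^tx$ is an isometry into $L_2$. Theorem 2 is therefore a statement about relaxed projection pursuit with $K$ finite lists of ridge functions, in a dimension that depends on $K$ and $N$.

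Now replace each projector $a^tx$ by the neuron $\varepsilon^{-1}\tanh(\varepsilon a^tx)$, and the target by the midpoint of the two corresponding neurons. These functions converge in $L_2$ to the original ones as $\varepsilon\to0$. The run is finite, each selected projector is strictly better than its competitors, and the line search is continuous. For small $\varepsilon$ the same choices are made, and the errors are arbitrarily close to the original ones. Thus Theorem 2, with a larger $C$, also holds for greedy training from $K$ finite lists of neurons, with a target that is a network of two neurons.

Both theorems remain true for the Frank–Wolfe rule, which first minimizes $(f_{n-1}-\bar f,\phi)$ over the offered class and then performs an exact line search. That rule satisfies (3) and (4), which are the only properties of the choices used in Theorem 1. In the example, $(x,x-\phi_l)=(L+1)\|d_l\|^2\ge2L\eta^2$ exceeds the bound in (17), so it makes the same choices.

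We have not optimized $C$ or $K_0$, and the exact values of $\gamma_K$ remain open. We also do not know whether a single infinite run can be as slow as the family in Theorem 2.
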